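# Breakdown Points of Generalised Bayesian Filters for Chaotic Dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much contamination a generalised Bayesian filter can tolerate while tracking a chaotic signal. The signal evolves on a hyperbolic attractor and is observed with small noise through a generic, possibly scalar, function. Each observation is replaced by an arbitrary value with probability $\varepsilon$. The answer depends on the growth of the loss. For bounded losses, such as the $\beta$-divergence loss, we obtain the breakdown point in closed form. It is positive exactly when the height of the loss, less its mean on clean data, exceeds the Kolmogorov–Sinai entropy. Below this barrier the filter is inaccurate even without outliers. Losses of polynomial growth, such as Huber's, have breakdown point zero. Losses of logarithmic growth, such as the Student-$t$ loss, attain the optimal value $1/2$ at every learning rate. Their accuracy extends to all fully observed Lipschitz systems with Gaussian signal noise. In contrast, the diffusion score matching and weighted likelihood Kalman filters have breakdown point zero on every unstable observable linear system.

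## 1 Introduction

Filters are commonly protected against outliers by replacing the Gaussian log-likelihood with a loss that grows more slowly. Generalised Bayesian inference (GBI) [2] justifies this replacement. It has led to the $\beta$-divergence particle filter [3], the weighted observation likelihood filter (WoLF) [4], and the diffusion score matching Kalman filter (DSM KF) of Reimann and Reich [1]. Weather prediction has used both bounded losses [5] and Huber's loss [6].

The robustness guarantees in [1, 4] concern one analysis step. As discussed in [1, Sections 7 and 8], chaotic dynamics create a conflict over many steps. A robust update limits what is learned from each observation, while the forecast keeps amplifying errors. That work bounds the analysis covariance in the linear case and leaves accuracy open. We resolve the conflict quantitatively for the exact generalised posterior.

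Long-time accuracy for chaotic signals is known without contamination, for optimal filters [7] and ensemble filters [8]. Filter stability on hyperbolic attractors is proved in [9], and misspecified dynamics are treated in [10]. Gibbs posteriors for the parameters of a dynamical system are studied in [11]. Guarantees under adversarial outliers exist for specially designed estimators of non-explosive linear systems [12], and posterior breakdown points are known for static location models [13]. We are not aware of an earlier breakdown point for a generalised Bayesian filter with chaotic dynamics.

Two ideas come from elsewhere. The entropy barrier is analogous to the data-rate theorem of control [14], although here the observations are informative enough and the restriction comes from the loss. Our use of last-exit decompositions and free energies follows the theory of pinning models [15]. See [16] for the related view of Bayesian tracking of a diffusing target as a depinning transition.

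**Structure and contributions.** Section 2 defines accuracy and the breakdown point. Section 3 develops four estimates for the analysis step. Section 4 proves the main result, Theorem 4.1, which gives the exact breakdown point for bounded, logarithmic and polynomial losses. Section 5 removes hyperbolicity for logarithmic losses and treats the closed-form filters of [1, 4]. Section 6 discusses tuning and scope.

## 2 Setup and motivation

**Assumption 1.HA** (Hyperbolic attractor). The map $f$ is a $C^2$ diffeomorphism of a compact Riemannian manifold $(\mathcal M,d)$. The set $\Lambda$ is a transitive, uniformly hyperbolic attractor of $f$ with unstable dimension $u\ge1$ and SRB measure $\mu$. The signal is $X_n=f^n(X_0)$, $n\in\mathbb Z$, with $X_0\sim\mu$.

This is the dynamical setting of [9]. The measure $\mu$ is invariant, ergodic and non-atomic, and has support $\Lambda$. Let $\varphi=\log|\det(Df|_{E^u})|$ and $S_N\varphi=\sum_{k=0}^{N-1}\varphi\circ f^k$. Set
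$$
h=\int\varphi\,d\mu,\qquad h_{\min}=\min_\nu\int\varphi\,d\nu ,
$$
where $\nu$ ranges over invariant probability measures on $\Lambda$. Then $0<h_{\min}\le h$. The number $h$ is the sum of the positive Lyapunov exponents and equals the Kolmogorov–Sinai entropy of $\mu$ [17].

**Assumption 2.O** (Delay observability). The map $H:\mathcal M\to\mathbb R^{d_Y}$ is Lipschitz. There is $p$ such that, for every lag $k\ge1$, the map $(H,H\circ f^k,\dots,H\circ f^{(p-1)k})$ is bi-Lipschitz on $\Lambda$.

Full observation corresponds to $p=1$. Suppose that each $f^k$ has finitely many fixed points and that $Df^k$ has distinct eigenvalues at them. Then the assumption holds for generic scalar $H\in C^2$, with $p=2\dim\mathcal M+1$, by Takens' theorem [18, 19] applied to every $f^k$.

**Assumption 3.C** (Contamination). The sequence $(\xi_n)_{n\in\mathbb Z}$ is i.i.d. Bernoulli$(\varepsilon)$ and $(V_n)_{n\in\mathbb Z}$ is i.i.d. in $\mathbb R^{d_Y}$. These sequences and $X_0$ are independent. For a noise level $\sigma>0$,
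$$
Y_n=H(X_n)+\sigma V_n\quad\text{whenever }\xi_n=0 .
$$
A *contamination* is any choice of the remaining $Y_n$. It may depend on all other variables and on extra randomness.

**Assumption 4.$\rho$** (Loss). The function $\rho:[0,\infty)\to[0,\infty)$ is non-decreasing and Lipschitz, with $\rho(0)=0$ and $\mathbb E\rho(|V_1|)<\infty$. For some constant $C$,
$$
\rho(r+s)\le\rho(r)+\rho(s)+C\qquad(r,s\ge0).\tag{1}
$$

Any learning rate is included in $\rho$. We call the loss

- *bounded* if $B=\sup\rho<\infty$, as for the $\beta$-divergence, Tukey and Gaussian-plus-flat losses;
- *logarithmic* if it is unbounded and $r\rho'(r)$ is bounded, as for any positive multiple of $\log(1+r^2/q^2)$;
- *polynomial* if there is $\kappa>0$ with $\rho(ar)/\rho(r)\to a^\kappa$ as $r\to\infty$ for all $a>0$, as for the Huber and Laplace losses.

Write $\rho_n(x)=\rho(|Y_n-H(x)|/\sigma)$. The generalised filter starts from $\Pi_0=\mu$ and iterates $\Pi_n(dx)\propto e^{-\rho_n(x)}(f_*\Pi_{n-1})(dx)$. By invariance of $\mu$,
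$$
\Pi_n=\frac{\gamma_n}{\gamma_n(\Lambda)},\qquad \gamma_n(dx)=e^{-\mathcal L_n(x)}\mu(dx),\qquad \mathcal L_n(x)=\sum_{k=1}^n\rho_k(f^{k-n}x).
$$

Let $U(x,r)$ be the closed ball in $\Lambda$. The filter is *accurate at level $\varepsilon$* if
$$
\lim_{R\to\infty}\ \limsup_{\sigma\to0}\ \limsup_{n\to\infty}\ \sup_{\text{contaminations}}\mathbb E\,\Pi_n\big(\Lambda\setminus U(X_n,R\sigma)\big)=0 .
$$
Thus the long-time posterior error is of the order of the noise. The *breakdown point* $\varepsilon^*$ is the supremum of the levels at which the filter is accurate, with $\sup\emptyset=0$.

## 3 The generalised analysis step on a hyperbolic attractor

Assumptions 1–4 hold throughout Sections 3 and 4. Constants $C$ depend only on the model and the loss, and subscripts indicate further dependence. They never depend on time or on the observed values. Let $\chi\ge1$ be a Lipschitz constant for $f$ and $f^{-1}$.

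Write $d^u$ and $m$ for distance and volume within an unstable leaf, and $D(x,r)$ for the $d^u$-ball. We use the following standard facts [17, 20], valid for some $r_0>0$ and $\lambda\in(0,1)$ and for points of $\Lambda$.

- **(H1)** Unstable leaves lie in $\Lambda$, and $d^u(f^{-k}x,f^{-k}y)\le C\lambda^kd^u(x,y)$ for $k\ge0$. Local leaves vary continuously in $C^1$. For $r\le r_0$, we have $C^{-1}r^u\le m(D(x,r))\le Cr^u$, and $d\le d^u\le2d$ on $D(x,r)$.
- **(H2)** If $d(x,y)\le r_0$, the leaf of $x$ contains a point $z$ with $d^u(x,z)\le Cd(x,y)$ and $d(f^kz,f^ky)\le C\lambda^kd(x,y)$ for $k\ge0$.
- **(H3)** If $d_k=d(f^kx,f^ky)\le r_0$ for $k_1\le k\le k_2$, then $d_k\le C\lambda^{\min(k-k_1,k_2-k)}(d_{k_1}+d_{k_2})$ on this range.
- **(H4)** The function $\varphi$ is Hölder. In small foliation boxes, the conditional measures of $\mu$ on unstable plaques have $m$-densities bounded above and below.

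Weak limits of empirical measures along long orbit segments are invariant. Hence, for every $\eta>0$,
$$
S_N\varphi\ge(h_{\min}-\eta)N-C_\eta\quad\text{on }\Lambda .\tag{2}
$$

### 3.1 Posterior mass along unstable leaves

For measurable $F\ge0$, define
$$
\mathcal A_rF(x)=r^{-u}\int_{D(x,r)}F\,dm,\qquad \Psi(F)=\sup_{x\in\Lambda}\mathcal A_\sigma F(x).
$$

**Lemma 3.1** (Leafwise averaging). *After decreasing $r_0$, for all $r\le r_0$,*
$$
C^{-1}\int F\,d\mu\le\int\mathcal A_rF\,d\mu\le C\int F\,d\mu .\tag{3}
$$
*If $r=R\sigma\le r_0$, the same holds with $\gamma_n$ in place of $\mu$ and $C_R$ in place of $C$.*

*Proof.* Cover $\Lambda$ by finitely many foliation boxes so that every $D(x,r_0)$ lies in a plaque of some box. Consider the measure $\mu(dx)\,m(dy)\mathbf 1\{y\in D(x,r)\}$ on pairs. By (H4), its restriction to pairs sharing a plaque in a given box changes by a bounded factor when $x$ and $y$ are exchanged. Summing over boxes gives the same property for the whole measure. Integrating $r^{-u}F(y)$ and using (H1) proves (3).

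By (H1) and a geometric sum,
$$
|\mathcal L_n(x)-\mathcal L_n(y)|\le C\,d^u(x,y)/\sigma .\tag{4}
$$
The second claim follows by applying (3) to $Fe^{-\mathcal L_n}$. ∎

Let $E_{t,N}(x)=\exp(-\sum_{k=1}^N\rho_{t+k}(f^kx))$. Then for measurable $S\subset\Lambda$,
$$
\gamma_{t+N}(S)=\int E_{t,N}(x)\,\mathbf 1_S(f^Nx)\,\gamma_t(dx).\tag{5}
$$

**Lemma 3.2** (Cost of following an orbit). *Let $R\ge1$ and let $\sigma$ be small depending on $R$. For all $y\in\Lambda$ and $t,N\ge0$,*
$$
\gamma_{t+N}(\Lambda)\ge C_R^{-1}\,\gamma_t(U(y,R\sigma))\,E_{t,N}(y)\,e^{-S_N\varphi(y)} .
$$

*Proof.* For $x\in U(y,R\sigma)$ take $z$ from (H2), and put $T=f^{-N}D(f^Nz,\sigma)$. Then $T\subset D(x,R'\sigma)$ with $R'=CR$. Every $x'\in T$ satisfies
$$
d(f^kx',f^ky)\le CR\sigma(\lambda^k+\lambda^{N-k}),\qquad 0\le k\le N .
$$
Thus $\log E_{t,N}$ and $S_N\varphi$ differ on $T$ from their values at $y$ by at most $C_R$. A change of variables gives $m(T)\ge C_R^{-1}\sigma^ue^{-S_N\varphi(y)}$. Therefore
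$$
\mathcal A_{R'\sigma}E_{t,N}(x)\ge C_R^{-1}E_{t,N}(y)e^{-S_N\varphi(y)} .
$$
Integrate against $\gamma_t$ over $U(y,R\sigma)$, and use Lemma 3.1 and (5). ∎

### 3.2 Redundancy of partial observations

A single partial observation need not distinguish two states. The next lemma shows that most observations in a long window do.

**Lemma 3.3** (Redundancy). *For every $\eta\in(0,1)$ there are $\ell\in\mathbb N$ and $c_\eta>0$ such that, for all $x,y\in\Lambda$, fewer than $\eta\ell$ indices $k\in\{1,\dots,\ell\}$ satisfy*
$$
|H(f^kx)-H(f^ky)|<c_\eta\max_{0\le i\le\ell}d(f^ix,f^iy).
$$

*Proof.* By Szemerédi's theorem [21], there is $\ell$ such that any $\eta\ell$ or more elements of $\{1,\dots,\ell\}$ contain a $p$-term arithmetic progression. Let $c>0$ be a common lower Lipschitz constant, in the maximum norm, for the delay maps with lags at most $\ell$. Every such progression, starting at $a$ say, contains an index $k$ with
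$$
|H(f^kx)-H(f^ky)|\ge c\,d(f^ax,f^ay)\ge c\chi^{-\ell}\max_{0\le i\le \ell}d(f^ix,f^iy).
$$
Take $c_\eta=c\chi^{-\ell}$. ∎

### 3.3 A criterion for accuracy

Fix a block length $L$ and a radius $R\ge1$. Given $n$, put $t_j=n-jL$ for $0\le j\le J=\lfloor n/L\rfloor$. For $j\ge1$ and $\Delta\ge1$ let
$$
F_j^\Delta(x)=\frac{E_{t_j,jL}(x)}{E_{t_j,jL}(X_{t_j})}\,\mathbf 1\{d(x,X_{t_j})\le\Delta\sigma\}\prod_{i=0}^{j-1}\mathbf 1\{d(f^{t_i-t_j}x,X_{t_i})>R\sigma\}.
$$
This is the weight, relative to the signal, of an orbit that has stayed away for $j$ blocks.

**Lemma 3.4** (Last exit). *Suppose that $\Psi(F_j^\Delta)\le M_j^\Delta$ for all $n,j,\Delta$, all contaminations and all $\sigma\le\sigma_0$. Here $M_j^\Delta$ is a function of $(\xi_{n-k},V_{n-k})_{k\ge0}$, and this function does not depend on $n$, $\sigma$ or the contamination. If*
$$
\limsup_{j\to\infty}\frac{\log M_j^\Delta}{jL}<-h\quad\text{a.s. for every }\Delta,
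$$
*then the filter is accurate at level $\varepsilon$.*

*Proof.* Put $\widetilde M_j^\Delta=M_j^\Delta\exp(S_{jL}\varphi(X_{n-jL}))$. The law of this sequence does not depend on $n$. By the ergodic theorem for $f^{-1}$, it decays exponentially almost surely.

Fix $j_0<J$. An orbit at distance greater than $R\chi^{j_0L}\sigma$ from the signal at time $n$ is at distance greater than $R\sigma$ at times $t_0,\dots,t_{j_0}$. Assign to it the smallest $j$ for which its distance at $t_j$ is at most $R\sigma$, or $j=J$ if there is none.

For $j<J$, the $\gamma_n$-mass of the orbits assigned $j$ is at most
$$
E_{t_j,jL}(X_{t_j})\int F_j^R\,d\gamma_{t_j}\le C\,E_{t_j,jL}(X_{t_j})\,M_j^R\,\gamma_{t_j}\big(U(X_{t_j},(R+1)\sigma)\big).
$$
We used Lemma 3.1 and the fact that $\mathcal A_\sigma F_j^R$ vanishes outside this ball. By Lemma 3.2, the right side is at most $C_R\widetilde M_j^R\gamma_n(\Lambda)$.

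For $j=J$, take $\Delta=\operatorname{diam}(\Lambda)/\sigma$. Since $t_J<L$ and $\mu$ has full support, $\gamma_{t_J}(\Lambda)\le C_{\sigma,L}\,\gamma_{t_J}(U(X_{t_J},\sigma))$. The same argument bounds the mass by $C_{\sigma,L}\widetilde M_J^\Delta\gamma_n(\Lambda)$. Altogether,
$$
\Pi_n\big(\Lambda\setminus U(X_n,R\chi^{j_0L}\sigma)\big)\le\min\Big\{1,C_R\sum_{j>j_0}\widetilde M_j^R\Big\}+\min\{1,C_{\sigma,L}\widetilde M_J^\Delta\}.
$$
The expectation of the second term vanishes as $n\to\infty$. That of the first is independent of $n$ and $\sigma$, and vanishes as $j_0\to\infty$. ∎

## 4 Breakdown points of generalised filters

**Theorem 4.1** (Exact breakdown point). *Let Assumptions 1–4 hold.*

*(i) Let $\rho$ be bounded and put $B_0=B-\mathbb E\rho(|V_1|)$. The filter is accurate at level $\varepsilon$ if*
$$
(1-\varepsilon)B_0-h>\max\{0,\ \varepsilon B-h_{\min}\},\tag{6}
$$
*and is not accurate under the strict reverse inequality. Hence $\varepsilon^*=0$ if $B_0\le h$, and otherwise*
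$$
\varepsilon^*=\min\left\{1-\frac{h}{B_0},\ \frac{B_0-h+h_{\min}}{B_0+B}\right\}.
$$
*If $B_0<h$ and $\varepsilon=0$, then $\lim_{\sigma\to0}\limsup_n\mathbb E\,\Pi_n(U(X_n,R\sigma))=0$ for every $R$.*

*(ii) Let $\rho$ be logarithmic. The filter is accurate if and only if $\varepsilon<1/2$. No filter of any kind is accurate for $\varepsilon\ge1/2$.*

*(iii) Let $\rho$ be polynomial with index $\kappa$. There are $b\in\mathbb N$ and $\delta>0$ such that, for all small $\sigma$, all $n\ge b$ and any earlier observations, a suitable choice of the last $b$ observations gives*
$$
\Pi_n(U(X_n,\delta))\le\exp(-\sigma^{-\kappa/2}).
$$
*Hence $\varepsilon^*=0$.*

To read (6), regard $B-\rho$ as a reward. Posterior mass that follows the signal earns $(1-\varepsilon)B_0$ per step and is diluted at rate $h$. Mass that follows a false orbit earns at most $\varepsilon B$ and is diluted at rate at least $h_{\min}$. Mass that ignores the data has rate $0$. The filter is accurate when the first of these three rates is the largest.

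### 4.1 Bounded losses

Put $g=B-\rho$ and $g_k=B-\rho_k$, so that $0\le g_k\le B$ and $\mathbb Eg(|V_1|)=B_0$. Fix $\eta\in(0,1)$ and choose $R_0$ with $g(R_0)\le\eta$ and $\mathbb P(|V_1|>R_0)\le\eta$. Take $\ell,c_\eta$ from Lemma 3.3 and set
$$
R_1=2R_0/c_\eta,\qquad \zeta_k=\eta(B+1)+B\,\mathbf 1\{|V_k|>R_0\}.
$$
We may assume $R_1\ge1$. Note that $\mathbb E\zeta_k\le C\eta$. A *cell* is a time interval $(t,t+\ell]$. For an orbit $(x_k)$, Lemma 3.3 has two consequences.

**(a)** If $d(x_k,X_k)>R_1\sigma$ at some time of a cell, then $\sum(1-\xi_k)g_k(x_k)\le\sum\zeta_k$, with sums over that cell. Indeed, $|H(x_k)-H(X_k)|\ge2R_0\sigma$ at all but $\eta\ell$ times. At each such clean time with $|V_k|\le R_0$, the reward is at most $\eta$.

**(b)** Say that the orbit *matches* the cell $(t,t+\ell]$ if $|Y_k-H(x_k)|<R_0\sigma$ at $\eta\ell$ or more of its times. Two orbits that match on the same set of times are within $R_1\sigma$ at time $t$. So the time-$t$ positions of all matching orbits lie in at most $2^\ell$ sets of diameter at most $R_1\sigma$. An unmatched cell yields total reward at most $\eta(B+1)\ell$.

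*Proof of accuracy in Theorem 4.1(i).* Let $L$ be a multiple of $\ell$. Divide a block $(t,t+L]$ into cells and put
$$
G(x)=\exp\Big(\sum_{k=1}^L\xi_{t+k}\,g_{t+k}(f^kx)\Big),\qquad I(s)=\sum_{k=1}^s\xi_{t+k}.
$$

*One block.* If no cell is matched, then $G\le e^{\eta(B+1)L}$. If the last matched cell is $(t+s,t+s+\ell]$, then
$$
G\le\exp\big(BI(s)+B\ell+\eta(B+1)L\big).
$$
For $\sigma$ small depending on $L$ and $\eta$, the image $f^sD(x,\sigma)$ lies in a leaf ball of radius $r_0$. By (b) and (H1), the matching points in this image have volume at most $C_\eta\sigma^u$. By (2), their preimage has volume at most $C_\eta\sigma^ue^{-(h_{\min}-\eta)s}$. Summing over $s$ gives
$$
\Psi(G)\le C_\eta L\exp\Big(\eta(B+2)L+\max_{0\le s\le L}\{BI(s)-h_{\min}s\}\Big).\tag{7}
$$
This holds whatever the values of the outliers.

*Successive blocks.* We claim that, with $C$ independent of $L$,
$$
\Psi\big(G\cdot(F\circ f^L)\big)\le C\,\Psi(G)\Psi(F).\tag{8}
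$$
Let $\psi=(Ge^{-S_L\varphi})\circ f^{-L}$. By (H1) and (H4), $\psi(z)\le C\psi(z')$ whenever $d^u(z,z')\le\sigma$. Put $T=f^LD(x,\sigma)$. For a suitable constant $C_1$, the set $T'=f^LD(x,C_1\sigma)$ contains the leafwise $\sigma$-neighbourhood of $T$. Averaging $\psi$ over $D(z,\sigma)$ and using Fubini's theorem,
$$
\int_{D(x,\sigma)}G\,(F\circ f^L)\,dm=\int_T\psi F\,dm\le C\int_{T'}\psi\,\mathcal A_\sigma F\,dm\le C\Psi(F)\int_{D(x,C_1\sigma)}G\,dm .
$$
The last ball is covered by boundedly many leaf balls of radius $\sigma$, which proves (8).

*Conclusion.* Take $R=R_1\chi^L$. An orbit with $F_j^\Delta>0$ is farther than $R_1\sigma$ from the signal throughout $(t_j,n]$. By (a), $F_j^\Delta$ is at most the product of the $j$ block weights $G$ times
$$
\exp\sum_{t_j<k\le n}\big[\zeta_k-(1-\xi_k)g(|V_k|)\big].
$$
Applying (8) and (7) gives a majorant $M_j$ that is a product of i.i.d. factors. By the law of large numbers,
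$$
\limsup_j\frac{\log M_j}{jL}\le-(1-\varepsilon)B_0+C\eta+\frac{\log(C_\eta L)}L+\frac1L\mathbb E\max_{0\le s\le L}\{BI(s)-h_{\min}s\}.
$$
The last term tends to $\max\{0,\varepsilon B-h_{\min}\}$ as $L\to\infty$. Under (6), the right side is below $-h$ when $\eta$ is chosen small and then $L$ large. Lemma 3.4 applies. ∎

*Proof of inaccuracy in Theorem 4.1(i).* Suppose that
$$
\Phi:=(1-\varepsilon)B_0-h<\max\{0,\varepsilon B-h_{\min}\}.
$$
The minimum defining $h_{\min}$ is attained at an ergodic measure, so some $z\in\Lambda$ has $S_n\varphi(z)/n\to h_{\min}$. Use the outliers $Y_k=H(f^kz)$.

Put $Z_n=e^{Bn}\gamma_n(\Lambda)$, so that $1\le Z_{n+1}/Z_n\le e^B$. Lemma 3.2 with $t=0$ and $y=z$ gives $Z_n\ge C_\sigma^{-1}\exp(B\sum_{k=1}^n\xi_k-S_n\varphi(z))$. Thus, for every small $\sigma$,
$$
\liminf_n n^{-1}\mathbb E\log Z_n\ge\max\{0,\varepsilon B-h_{\min}\}.\tag{9}
$$

We next bound the mass near the signal. Fix $R$ and a multiple $N$ of $\ell$, and divide $(t,t+N]$ into cells. Consider an orbit with $d(x_{t+N},X_{t+N})\le R\sigma$. It stays within $R\chi^N\sigma$ of the signal on $[t,t+N]$. For small $\sigma$, (H3) applies and $|S_N\varphi(x_t)-S_N\varphi(X_t)|\le1$.

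Let $k_1,k_2$ be the first and last times in $(t,t+N]$, if any, at which $d(x_k,X_k)\le R_1\sigma$. By (H3), the distances between these times sum to at most $CR_1\sigma$. Every other time lies in a cell covered by (a). Since $g$ and $H$ are Lipschitz, the total clean reward is at most
$$
C_\eta+\sum_{t<k\le t+N}\big[(1-\xi_k)g(|V_k|)+\zeta_k\big].
$$

Let $\Omega_t$ be the event $d(X_{t+N},f^{t+N}z)>(R+R_1\chi^N)\sigma$. As $\mu$ is non-atomic, its probability tends to one as $\sigma\to0$, uniformly in $t$. On $\Omega_t$, the orbit stays farther than $R_1\sigma$ from that of $z$. The argument for (a), with zero noise, bounds its total reward from outliers by $\eta(B+1)N$.

In any leaf ball of radius $\sigma$, the starting points $x_t$ under consideration have volume at most $C_R\sigma^ue^{-S_N\varphi(X_t)}$. Lemma 3.1 and (5) therefore give, on $\Omega_t$,
$$
\Pi_{t+N}\big(U(X_{t+N},R\sigma)\big)\,\frac{Z_{t+N}}{Z_t}\le C_{R,\eta}\,e^{\Theta_t},\tag{10}
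$$
where $C_{R,\eta}\ge1$ does not depend on $N$, and
$$
\Theta_t=\sum_{t<k\le t+N}\big[(1-\xi_k)g(|V_k|)+\zeta_k+\eta(B+1)\big]-S_N\varphi(X_t).
$$
We have $|\Theta_t|\le CN$ and $\mathbb E\Theta_t\le N(\Phi+C\eta)$.

Suppose the filter were accurate. Given $\eta$, choose $R$ such that, for small $\sigma$ and large $n$, the inequality $\Pi_n(U(X_n,R\sigma))\ge1/2$ holds with probability at least $1-\eta$. Then choose $N$ with $\log(2C_{R,\eta})\le\eta N$, and finally choose $\sigma$ small. For large $t$, (10) gives $\log(Z_{t+N}/Z_t)\le\eta N+\Theta_t$ outside an event of probability at most $2\eta$. On that event the logarithm is at most $BN$. Hence
$$
\mathbb E\log(Z_{t+N}/Z_t)\le N(\Phi+C\eta).
$$
Summing over multiples $t$ of $N$ contradicts (9) when $\eta$ is small.

Finally let $\varepsilon=0$ and $B_0<h$. For small $\eta$, the ergodic theorem shows that $\Theta_t/N$, whose law does not depend on $t$, converges in probability to a negative constant. Since $Z_{t+N}\ge Z_t$, the last assertion of (i) follows from (10) on letting $\sigma\to0$ and then $N\to\infty$. ∎

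### 4.2 Logarithmic losses

Clean and contaminated observations now cast weighted votes, with weights that depend on the competing orbit. The next lemma controls all weight sequences at once, using the Lindley recursion of queueing theory.

**Lemma 4.2** (Weighted majority). *Let $(s_i)$ be bounded and i.i.d. with mean $2c>0$. Put $K_0=0$ and $K_i=\max\{0,K_{i-1}+c-s_i\}$. For all $\omega_1,\dots,\omega_{j+1}\ge0$,*
$$
\sum_{i=1}^js_i\omega_i\ge c\sum_{i=1}^j\omega_i-K_j\omega_{j+1}-\sum_{i=1}^jK_i(\omega_i-\omega_{i+1}).
$$
*Almost surely, $K_j/j\to0$ and $\limsup_jj^{-1}\sum_{i\le j}K_i^2$ is at most a deterministic constant.*

*Proof.* Multiply $c-s_i\le K_i-K_{i-1}$ by $\omega_i$ and sum by parts. For the second claim, extend $(s_i)$ to $\mathbb Z$. Then $K_i\le\sup_{a\ge0}\sum_{i-a<l\le i}(c-s_l)$. The right side is stationary and ergodic, and has exponential tails by Hoeffding's inequality. ∎

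*Proof of Theorem 4.1(ii).* Let $\varepsilon<1/2$. Fix $0<\eta<1-2\varepsilon$ and take $L=\ell$ from Lemma 3.3. Constants may now depend on $\eta$, but not on $R$ or $\Delta$. Boundedness of $r\rho'(r)$ gives
$$
\rho(ar)\le\rho(r)+C\log a\qquad(a\ge1).\tag{11}
$$

Consider an orbit $(x_k)$ with $F_j^\Delta(x_{t_j})>0$. For $1\le i\le j+1$ put
$$
\omega_i=\rho\big(d(x_{t_{i-1}},X_{t_{i-1}})/\sigma\big).
$$
Then $\omega_i\ge\rho(R)$ for $i\le j$, and $\omega_{j+1}\le\rho(\Delta)$. By (11), $\omega_i-\omega_{i+1}\le C$.

Let $a_k=|H(x_k)-H(X_k)|/\sigma$. By (1),
$$
\rho_k(x_k)-\rho_k(X_k)\ge(1-2\xi_k)\rho(a_k)-2\rho(|V_k|)-C.\tag{12}
$$
On the block $(t_i,t_{i-1}]$, (11) gives $\rho(a_k)\le\omega_i+C$. Together with Lemma 3.3, it also gives $\rho(a_k)\ge\omega_i-C$ at all but $\eta\ell$ times. If the block contains $I_i$ outliers, then
$$
\sum_{t_i<k\le t_{i-1}}(1-2\xi_k)\rho(a_k)\ge s_i\omega_i-C,\qquad s_i=(1-\eta)\ell-2I_i .
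$$
The $s_i$ are i.i.d. with mean $2c=(1-\eta-2\varepsilon)\ell>0$. Lemma 4.2 yields
$$
\log F_j^\Delta\le-c\rho(R)j+\rho(\Delta)K_j+C\sum_{i\le j}(1+K_i)+2\sum_{t_j<k\le n}\rho(|V_k|).
$$
After division by $j$, the upper limit of the right side is at most $-c\rho(R)+C$. Since $\rho$ is unbounded, this is below $-hL$ for large $R$. As $\Psi(F)\le C\sup F$, Lemma 3.4 proves accuracy.

For $\varepsilon\ge1/2$ we use the usual symmetry argument. Thin the outlier times to a Bernoulli$(1/2)$ sequence. At those times report $H(X_k')+\sigma V_k$, where $X'$ is an independent copy of the signal. At all other times report the clean value. The law of $(X,X',Y)$ is unchanged when $X$ and $X'$ are exchanged. Any filter therefore satisfies
$$
2\,\mathbb E\,\Pi_n(U(X_n,R\sigma))\le1+\mathbb P\big(d(X_0,X_0')\le2R\sigma\big),
$$
and the right side tends to $1$ as $\sigma\to0$. ∎

### 4.3 Polynomial losses

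*Proof of Theorem 4.1(iii).* By Assumption 2, there is $c_1>0$ with
$$
\max_{0\le j<p}|H(f^{-j}x)-H(f^{-j}y)|\ge c_1d(x,y).
$$
Choose $z$, measurably in $X_n$, on the leaf of $X_n$ with $d^u(X_n,z)=r_0/2$. For $b\ge p$ to be fixed, set $Y_{n-j}=H(f^{-j}z)$ for $0\le j<b$.

Given $\delta'>0$, continuity of the leaves and compactness provide $\delta\le r_0/8$ with the following property. For every $x\in U(X_n,\delta)$ there is $x'\in D(x,3r_0/4)$ with $d(x',z)\le\delta'$. Note that $d(x,z)\ge r_0/8$.

On the last $b$ observations, $x$ has loss at least $\rho(c_1r_0/(8\sigma))$, and $x'$ has loss at most $b\rho(C\chi^b\delta'/\sigma)$. At age $j\ge b$, (H1), (1) and the Lipschitz property bound the difference of their losses by
$$
C\min\{a_j,1+\rho(a_j)\},\qquad a_j=C\lambda^j/\sigma .
$$
Potter's bound [22, Theorem 1.5.6] gives $r_1$ such that $\rho(s)\le2(s/r)^{\kappa/2}\rho(r)$ for $r_1\le s\le r$. For large $b$, these differences therefore sum to at most $C\lambda^{b\kappa/2}\rho(1/\sigma)+C\log(1/\sigma)$. Consequently, as $\sigma\to0$,
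$$
\frac{\mathcal L_n(x)-\mathcal L_n(x')}{\rho(1/\sigma)}\ge\Big(\frac{c_1r_0}8\Big)^\kappa-C\lambda^{b\kappa/2}-b(C\chi^b\delta')^\kappa-o(1),
$$
uniformly in $n$, $x$ and the earlier observations. Choose $b$ large and then $\delta'$ small, so that the right side eventually exceeds some $c_2>0$.

For small $\sigma$ we have $D(x',\sigma)\subset D(x,r_0)$. So (4) gives
$$
\mathcal A_{r_0}(e^{-\mathcal L_n})(x)\ge C^{-1}\sigma^ue^{c_2\rho(1/\sigma)}e^{-\mathcal L_n(x)} .
$$
Integrating over $U(X_n,\delta)$ and using (3), we obtain $\Pi_n(U(X_n,\delta))\le C\sigma^{-u}e^{-c_2\rho(1/\sigma)}$. The stated bound follows because $\rho(r)\ge r^{3\kappa/4}$ for large $r$.

The last $b$ observations are all contaminated with probability $\varepsilon^b$, independently of $n$ and $\sigma$. Hence the filter is inaccurate for every $\varepsilon>0$. ∎

## 5 Signal noise and Gaussian approximations

### 5.1 Lipschitz dynamics with signal noise

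Logarithmic losses do not require hyperbolicity when the signal is noisy and fully observed. The next result covers, for example, the Lorenz-63 and Lorenz-96 flow maps with the vector field cut off outside a ball and noise added at the observation times.

**Theorem 5.1** (Accuracy without hyperbolicity). *Let $f:\mathbb R^{d_X}\to\mathbb R^{d_X}$ be Lipschitz and $X_n=f(X_{n-1})+\sigma W_n$, with $X_0$ known and $(W_n)$ i.i.d. standard Gaussian, independent of $(\xi_n,V_n)$. Let $H$ be the identity, and let Assumptions 3 and 4 hold with $\rho$ logarithmic and $\varepsilon<1/2$. The generalised filter with this forecast kernel satisfies*
$$
\lim_{R'\to\infty}\ \sup_{\sigma>0,\ n\ge1,\ \text{contaminations}}\mathbb E\,\Pi_n\big(|x-X_n|>R'\sigma\big)=0 .
$$

*Proof.* The filter reweights paths $x_k=f(x_{k-1})+\sigma w_k$, where $x_0=X_0$ and $(w_k)$ is an independent copy of $(W_k)$. Put $e_k=|x_k-X_k|/\sigma$. Then $e_k\le\chi e_{k-1}+|w_k|+|W_k|$, where $\chi\ge1$ is now a Lipschitz constant of $f$.

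Fix $R\ge1$ and let $R'>R$. Classify paths with $e_n>R'$ by the last time $n-j$ at which $e_{n-j}\le R$. Condition on the path up to that time, and measure all later weights relative to the weight of the signal.

The continuations with $e_k\le1$ for $n-j<k\le n$ have total weighted probability at least
$$
\exp\Big(-CR^2-C\sum_{n-j<k\le n}(1+|W_k|^2)\Big).
$$

For continuations with $e_k>R$ throughout, apply (12) and Lemma 4.2 with $s_i=1-2\xi_{n+1-i}$ and $\omega_i=\rho(e_{n+1-i})$. By (11), $\omega_i-\omega_{i+1}\le C(1+|w_{n+1-i}|+|W_{n+1-i}|)$. Their log-weight is thus at most
$$
-c\rho(R)j+\rho(R)K_j+C\sum_{i\le j}\Big[1+\rho(|V_{n+1-i}|)+K_i\big(1+|w_{n+1-i}|+|W_{n+1-i}|\big)\Big].
$$
Integrate over $w$, using the Cauchy–Schwarz inequality to separate the event $e_n>R'$, and divide by the lower bound. This gives $\Pi_n(|x-X_n|>R'\sigma)\le\sum_jM_j\,p_j(R')^{1/2}$, where
$$
\log M_j=CR^2-c\rho(R)j+\rho(R)K_j+C\sum_{i\le j}\big[1+K_i^2+|W_{n+1-i}|^2+\rho(|V_{n+1-i}|)\big]
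$$
and $p_j(R')$ is the $w$-probability that $\chi^j\big(R+\sum_{n-j<k\le n}(|w_k|+|W_k|)\big)>R'$.

Extend the noise sequences to negative times and sum over all $j\ge1$. The law of the bound then depends on neither $n$, $\sigma$ nor the contamination. For large $R$, $\sum_jM_j<\infty$ almost surely. Each $p_j(R')$ tends to $0$ as $R'\to\infty$. Dominated convergence finishes the proof. ∎

### 5.2 Closed-form Gaussian updates

Let $X_n=AX_{n-1}+Q^{1/2}W_n$ with standard Gaussian $W_n$. Let $H$ be linear, and let the nominal observation covariance $\Gamma$ and the signal covariance $Q$ be positive definite. The DSM KF [1, Corollary 4.1] uses the Kalman forecast $(m_n^f,P_n^f)$. With $z_n=Y_n-Hm_n^f$, $\Sigma_n=HP_n^fH^T+\Gamma$ and $k_n^2=(1+z_n^T\Sigma_n^{-1}z_n/q^2)^{-1}$, its analysis step is
$$
(P_n^a)^{-1}=(P_n^f)^{-1}+2k_n^2H^T\Gamma^{-1}H,\qquad 
m_n^a=m_n^f+2k_n^2P_n^aH^T\Gamma^{-1}\Big(I+\tfrac{2k_n^2}{q^2}\Gamma\Sigma_n^{-1}\Big)z_n .
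$$
The WoLF with inverse multi-quadratic weight [4] uses $k_n^2=(1+|z_n|^2/q^2)^{-1}$, and omits the leading factors $2$ and the bracket.

**Proposition 5.2** (Breakdown of the DSM KF and WoLF). *Let $(A,H)$ be observable and let $A$ have an eigenvalue $\alpha$ with $|\alpha|>1$. For any $q>0$ and $\varepsilon>0$, use the outliers $Y_n=Hm_n^f$. Then, for either filter,*
$$
\liminf_n|\alpha|^{-n}|m_n^a-X_n|>0\quad\text{almost surely.}
$$

*Proof.* At outlier times $k_n=1$, so the covariance makes an ordinary Kalman step with a fixed observation covariance. Call $t$ a *reset* if the $d_X$ observations ending at $t$ are all outliers. Observability provides a linear estimator based on $d_X$ observations whose error covariance is independent of the prior. It dominates the Kalman covariance, so $\|P_t^a\|\le C$ at every reset.

Let $T_n$ be the time since the last reset before $n$. Since $P_n^a\le P_n^f$, we have $\|P_n^f\|\le C^{T_n}$. Also $k_n^2|z_n|\le C(1+\|P_n^f\|)^{1/2}$. Hence $|m_n^a-m_n^f|\le C^{T_n}$. By the Borel–Cantelli lemma, $T_n=O(\log n)$ almost surely.

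Take a unit vector $v$ with $v^*A=\alpha v^*$. Then $\alpha^{-n}v^*(m_n^a-X_n)$ converges almost surely to a limit $\Xi$. At any reset $t$,
$$
\alpha^t\Xi=v^*(m_t^a-X_t)-\sum_{j\ge1}\alpha^{-j}v^*Q^{1/2}W_{t+j}+\sum_{j\ge1}\alpha^{-j}v^*(m_{t+j}^a-m_{t+j}^f).
$$
The last sum is bounded by $\sum_j|\alpha|^{-j}C^{T_{t+j}}$. This bound is almost surely finite, depends only on the future $\xi$'s, and has the same law at every reset. The first sum is a non-constant Gaussian variable with fixed law, independent of this bound and of the past.

Thus the conditional probability of $\Xi\ne0$ given the past is at least a fixed positive number at every reset. Lévy's zero–one law gives $\Xi\ne0$ almost surely. ∎

## 6 Discussion

**Robustness and the learning rate.** For a bounded loss, replacing one observation changes the posterior density by a factor of at most $e^{2B}$. Accuracy requires $B\ge h/(1-\varepsilon)$. Theorem 4.1(i) thus expresses the trade-off described in [1] as an inequality between the height of the loss and the entropy of the signal.

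Consider the $\beta$-divergence loss normalised as $\rho(r)=(1-e^{-\beta r^2/2})/\beta$, with standard Gaussian noise. Then $B=1/\beta$ and $B_0=B(1+\beta)^{-d_Y/2}$. Arnold's cat map has $h=h_{\min}=\log\frac{3+\sqrt5}2$. With a generic scalar observation, the theorem gives:

| $\beta$ | 0.1 | 0.5 | 0.75 | 1 |
|---|---|---|---|---|
| $\varepsilon^*$ | 0.488 | 0.411 | 0.045 | 0 |

A larger learning rate overcomes the entropy barrier. It cannot raise $\varepsilon^*$ above $B_0/(B_0+B)$, which for fixed $\beta$ is exponentially small in $d_Y$. Logarithmic losses face neither restriction.

**Robustness and conjugacy.** The inverse multi-quadratic weight $k^2$ has the form of the reweighting factor $\rho'(r)/r$ of a Student-$t$ loss. For a fully observed unstable linear system, the exact filter with this loss tolerates every $\varepsilon<1/2$ by Theorem 5.1. The closed-form filters tolerate no $\varepsilon>0$ by Proposition 5.2. The damaging outliers confirm the forecast and suppress the covariance growth needed for recovery. The experiments in [1] use independent additive outliers and do not probe this mechanism.

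**Scope.** Theorem 4.1 concerns exact filters and uniformly hyperbolic maps in the small-noise limit. It does not decide accuracy at equality in (6). It also leaves open losses that grow faster than logarithmically but more slowly than every power.

## 7 Conclusion

For hyperbolic signals, the three standard families of robust losses have different long-time behaviour. Bounded losses have an explicit breakdown point governed by entropy. Polynomial losses are defeated by a burst of outliers of fixed length. Logarithmic losses retain noise-level accuracy up to the optimal contamination level $1/2$, even with scalar observations. It remains to determine which particle or ensemble approximations preserve this last property.
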